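# The Minimax Price of Inner Drift in Stochastic First-Order Online Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal local regret of nonconvex–strongly convex online bilevel optimization (OBO) when each round offers $B$ noisy gradients and the inner solution moves arbitrarily in a bounded subset of $\mathbb R^d$. If the hyperobjectives have total variation at most $V\in[1,T]$, the minimax regret is
$$
\Theta\left(V+T^{2/3}\Big(\frac VB\Big)^{1/3}+\frac TB\min\Big\{1,\frac d{\ell_*}\Big\}\right),\qquad \ell_*=\min\Big\{B,\ \log\Big(e+\frac{T}{VB^2}\Big)\Big\},
$$
with no hidden logarithms or dimension factors. For $B=T^{2/3}$ this is $O(V+T^{4/9}V^{1/3})$. The best previous fully first-order bound was $O(T^{2/3}+V+H_{2,T})$, where the inner drift $H_{2,T}$ can be linear in $T$. For fixed $B$, the long-run regret per round is $\Theta(\min\{1/B,d/B^2\})$, even if the hyperobjective never changes. In low dimension this is quadratically smaller than the mean squared error with which one round's inner solution can be estimated. Our algorithm attains it by simulating a quantum mean estimator with ordinary samples and signed weights.

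## 1 Introduction

In OBO, a learner commits to a decision $x_t$ and then receives information about the problem
$$
\min_{x\in\mathcal X}F_t(x):=f_t(x,y_t^*(x))\quad\text{s.t.}\quad y_t^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{d}}g_t(x,y).\tag{P1}
$$
Regret bounds usually charge for both the variation $V_T$ of $F_t$ and the drift $H_{2,T}$ of $y_t^*$.

Jia and Chen [1] showed that a fully first-order method with exact gradients need not pay for the drift. They illustrate this with $y_t^*(x)=(-1)^tx$ and a fixed hyperobjective, so that $V_T=0$ and $H_{2,T}=\Theta(T)$. Their stochastic bound still contains $H_{2,T}$ and is linear on the same example. We therefore ask:

> *With noisy gradients, what is the cost of inner drift that the hyperobjective does not see?*

The inner solution must be found again in every round, and $B$ samples locate it only to distance $B^{-1/2}$. This suggests a cost of $T/B$. We show that the guess is right in high dimension and too pessimistic in low dimension.

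**Table 1.** Local regret in stochastic OBO without window averaging. Here $V=1+V_T$, and $\Psi_T\ge H_{2,T}$ also includes gradient and Hessian variations.

| Algorithm | Calls per round | Hessian-vector products | Local regret |
|---|---|---|---|
| SOGD [2] | $O(1)$ | yes | $O(T^{1/3}V+T^{2/3}\Psi_T)$ |
| SF²OBO [1] | $O(T^{2/3}\log T)$ | no | $O(T^{2/3}+V+H_{2,T})$ |
| Theorem 3.3 | $T^{2/3}$ | no | $O(V+T^{4/9}V^{1/3})$ |
| Theorem 3.3 | $B$ | no | $O(\mathcal R)$, see Eq. (2) |
| Lower bound (Theorem 4.1) | $B$ | no | $\Omega(\mathcal R)$ |

### 1.1 Our Contributions

We propose a weighted fully first-order online bilevel optimizer (WF²OBO), whose regret does not depend on $H_{2,T}$. Its main component is a signed-weight inner solver. For any $d\le\ell\le B$, it uses $O(B)$ samples to reduce the squared hypergradient bias to $O(d/(B\ell))$, at the cost of variance $e^{O(\ell)}$. The variance can then be averaged away across rounds.

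We prove a matching lower bound for all randomized algorithms and all $T,V,B,d$. The last term of the rate persists when $V_T=0$. Hence no bounded batch size gives sublinear regret under arbitrary inner drift.

Finally, we show that this term comes from the cap on each round. It disappears if the same $BT$ calls may be distributed freely.

### 1.2 Related Work

**Online Bilevel Optimization.** Window-averaged regret was studied in [3, 4, 5], and stochastic regret without windows in [1, 2]. All these stochastic bounds depend on the inner drift. With exact oracles, the optimal regret is $\Theta(1+V_T)$ [6].

**Stochastic First-Order Bilevel Optimization.** Following [7, 8, 9], the offline complexity was recently shown to be $\Theta(\epsilon^{-6})$ [10, 11]. Our middle term is the online counterpart of that rate. We use a Neumann series [12] with finite differences as in [11], and a small inner perturbation in the spirit of the lower bounds in [8, 11]. Contextual bilevel methods [13] reduce bias by occasionally drawing many samples from one inner problem, which a per-round cap forbids.

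**Incidental Parameters.** The solutions $y_t^*$ are incidental parameters in the sense of Neyman and Scott [14]. The closest statistical results concern $T$ coins tossed $B$ times each. Their population of biases can be learned to accuracy $1/B$ or $1/\sqrt{B\log T}$, depending on the regime [15, 16]. Our last term has the same form for $d=1$. Here the parameter is a multivariate minimizer, and only a variance bound on the noise is known. Our lower bound uses moment matching, as in [17, 15, 16].

**Quantum Mean Estimation.** With $B\ge d$ quantum queries, a mean can be estimated to accuracy $\sqrt d/B$ up to logarithms [18], and this accelerates stochastic optimization [19]. Tang [20] combined the generalized Grover operator of Kothari and O'Donnell [21] with Jordan's Fourier method [22], leaving a factor $\log d$. We borrow this combination and the confidence schedule idea of [21]. A Gaussian window and a derivative estimate let us avoid the logarithm in Euclidean norm. Simulation by signed sampling is also known [23]. Our algorithm is entirely classical.

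## 2 Preliminaries

### 2.1 Notations and Assumptions

Norms are Euclidean or operator norms. The set $\mathcal X\subseteq\mathbb R^{d_1}$ is closed and convex, with projection $\Pi_{\mathcal X}$. The functions and their oracles are fixed before play begins.

**Assumption 2.1.** Each $f_t$ is $L_{f,0}$-Lipschitz with $L_{f,1}$-Lipschitz gradient, and $|F_t|\le M$ on $\mathcal X$.

**Assumption 2.2.** Each $g_t$ is $\mu_g$-strongly convex in $y$ and has $L_{g,1}$-Lipschitz gradient. The blocks $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ are $L_{g,2}$-Lipschitz.

**Assumption 2.3.** A call at $(x,y)$ returns unbiased estimates of $\nabla f_t(x,y)$ and $\nabla g_t(x,y)$, each with mean squared error at most $\sigma^2$. Every call uses fresh randomness.

**Assumption 2.4.** $\|y_t^*(x)\|\le D$ for all $t$ and $x\in\mathcal X$.

The first three assumptions follow [1]. A bounded inner solution is also assumed in [6], and it permits $H_{2,T}=\Theta(T)$. Corollary 3.4 removes this assumption once $B$ is polylogarithmic.

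Write $L=L_{g,1}$, $\kappa=L/\mu_g$ and $\rho=1-1/(2\kappa)$. All the constants above are positive, and $\kappa>1$. Fix $\gamma\in(0,1/(2L_F)]$, where $L_F$ is the smoothness constant of $F_t$. The symbols $c$, $C$, $O(\cdot)$ and $\Omega(\cdot)$ hide dependence on these constants only, never on $T,V,B,d$ or $d_1$.

In round $t$, the learner outputs $x_t$ and then makes at most $B$ adaptive calls to that round's oracle. With $\mathcal G(x,h)=(x-\Pi_{\mathcal X}(x-\gamma h))/\gamma$, define
$$
\mathrm{BLReg}(T)=\sum_{t=1}^T\|\mathcal G(x_t,\nabla F_t(x_t))\|^2,\tag{1}
$$
$$
V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|F_t(x)-F_{t-1}(x)|,\qquad H_{2,T}=\sum_{t=2}^T\sup_{x\in\mathcal X}\|y^*_t(x)-y^*_{t-1}(x)\|^2 .
$$
For $1\le V\le T$, our rate is
$$
\mathcal R=V+T\Big(\frac V{TB}\Big)^{1/3}+\frac TB\min\Big\{1,\frac d{\ell_*}\Big\},\qquad \ell_*=\min\{B,\log(e+u)\},\quad u=\frac T{VB^2}.\tag{2}
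$$

### 2.2 Weighted Procedures

A *weighted procedure* returns a bounded real weight $W$ and a point $Z$ such that $\nu(E)=\mathbb E[W\mathbf 1\{Z\in E\}]$ is a probability measure, for every input and every oracle. We call $\nu$ its *virtual law*. The weight may be negative. An ordinary randomized procedure has $W=1$.

Suppose a second weighted procedure is run on input $Z_1$ with fresh randomness. Conditioning on the first run gives, for bounded $h$,
$$
\mathbb E[W_1W_2h(Z_1,Z_2)]=\iint h(z_1,z_2)\,\nu_2(dz_2\mid z_1)\,\nu_1(dz_1).\tag{3}
$$
So if we multiply all weights and never use them to choose inputs, we may analyze a composite procedure as if each part sampled from its virtual law.

## 3 A Weighted Fully First-Order Algorithm for Stochastic OBO

### 3.1 Mean Estimation with Signed Weights

The basic step improves a rough bound on a mean by the factor $\eta:=1/(6\kappa)$.

---
**Algorithm 1: Signed mean estimator**

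**Input:** a sampler of $\xi\in\mathbb R^d$ and numbers $0<\delta\le S$.

Divide $\xi$ and $\delta$ by $S$, and multiply the final point by $S$, so that $S=1$ below. Set $s=\eta/400$, $m=\lceil\sqrt d/(4s^2\delta)\rceil$, $\mathcal K=\{z:\|z\|\le2\delta\}$, and
$$
X_\omega(\xi)=\frac{\tanh(\delta\langle\omega,\xi\rangle)}{\delta},\qquad \Gamma_\omega=\frac{1+iX_\omega}{1-iX_\omega}.
$$

1. Independently draw $\omega,\omega'\sim\mathcal N(0,2s^2I)$ and $z$ uniform on $\mathcal K$.
2. Draw $\xi$ and set $\hat a\leftarrow\Gamma_\omega(\xi)$. Repeat $m-1$ times: with probability $2/3$, redraw $\xi$ and set $\hat a\leftarrow3\hat a\,\Gamma_\omega(\xi)$; otherwise keep $\xi$ and set $\hat a\leftarrow-3\hat a\,\Gamma_\omega(\xi)$.
3. Compute $\hat a'$ from $\omega'$ in the same way, with fresh randomness.
4. Set $W_0=\mathrm{vol}(\mathcal K)\,(8m^2s^2/\pi)^{d/2}\,\mathrm{Re}\big[\hat a\,\overline{\hat a'}\,e^{-2im\langle\omega-\omega',z\rangle}\big]$.
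5. Return $(2W_0,z)$ or $(2-2W_0,0)$, each with probability $1/2$.
---

**Lemma 3.1.** *Algorithm 1 is a weighted procedure. It uses at most $2m=O(\sqrt d\,S/\delta)$ samples, and its output satisfies $|W|\le e^{C(m+d)}$ and $\|Z\|\le2\delta$. If $\|\mathbb E\xi\|\le\delta$ and $\mathbb E\|\xi\|^2\le S^2$, its virtual law gives mass at least $3/4$ to $\{z:\|z-\mathbb E\xi\|\le\eta\delta\}$.*

By comparison, a sample average needs order $S^2/\delta^2$ samples for this accuracy.

### 3.2 Weighted Fully First-order Online Bilevel Optimizer (WF²OBO)

The hypergradient estimator has a budget $N$, a gain $k$ and a finite-difference radius $r$. Phase I locates $y_t^*(x)$, using Algorithm 1 in its last stages. Phase II applies a Neumann series.

---
**Algorithm 2: Hypergradient estimator in round $t$**

**Input:** $x,N,k,r$. Set $\varepsilon=(Nk)^{-1/2}$, $J=\lceil\log\varepsilon/\log\rho\rceil$ and $J'=\lceil\log r/\log\rho\rceil$.

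**Phase I.** Start from $y=0$. For $j=-\lceil\sqrt N\rceil,\dots,J-1$, set $\delta_j=LD\rho^j$ and $k_j=k\varepsilon\rho^{-j}$, and do the following.

1. Form $24(J-j)$ independent estimates of $\nabla_yg_t(x,y)$.
   - If $k_j\le1$, each is an average of $\lceil4\sigma^2/(\eta\delta_j)^2\rceil$ calls, projected onto the ball of radius $\delta_j$.
   - If $k_j>1$, each comes from Algorithm 1. One sample $\xi$ is an average of $b=\lceil N/(dk)\rceil$ calls, and $\delta=\delta_j$, $S^2=\delta_j^2+\sigma^2/b$.
2. Let $z$ be the first estimate that lies within $2\eta\delta_j$ of more than half of the estimates, or $0$ if there is none. Set $y\leftarrow y-z/L$.

**Phase II.** Let $w_0\in\mathbb R^{d_1+d}$ be an average of $N$ estimates of $\nabla f_t(x,y)$. Write $v_j$ for the $y$-part of $w_j$. Let $\widehat\Delta(p)$ estimate $\nabla g_t(x,y+p)-\nabla g_t(x,y)$ by two fresh calls.

For $j=0,\dots,J'-1$, set $r_j=r\rho^{-j/2}$, $n_j=\lceil N\rho^{j/2}\rceil$ and $w_{j+1}=w_j-\widehat H_j/L$. Here $\widehat H_j$ averages $n_j$ independent copies of

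- $(\|v_j\|/r_j)\,\widehat\Delta(r_jv_j/\|v_j\|)$ if $k=1$, taken to be zero if $v_j=0$;
- $(d^{3/2}\langle v_j,e_\iota\rangle/r_j)\,\widehat\Delta(r_je_\iota/\sqrt d)$, with $\iota$ uniform on $[d]$, if $k>1$.

**Return** $h_t$, the $x$-part of $w_{J'}$ multiplied by all weights from Phase I.

---

When $k>1$, the vectors $v_j$ can be very noisy. Coordinate differences are linear in $v_j$, so this noise creates no extra bias.

**Lemma 3.2.** *There are constants $C_0,C_1\ge1$ and $r_0\in(0,1)$ with the following property. Suppose Assumptions 2.1–2.3 hold, $r\le r_0$ and $\|y_t^*(x)\|\le D\rho^{-\sqrt N}$. In both cases below, Algorithm 2 makes at most $C_1N$ calls and $\|\mathbb Eh_t-\nabla F_t(x)\|\le Cr$.*

*(a) If $k=1$ and $r^2N\ge C_0$, then $\mathbb E\|h_t-\mathbb Eh_t\|^2\le C(r^2+1/(r^2N))$.*

*(b) If $1<k\le N/d$ and $r=\varepsilon$, then $\mathbb E\|h_t\|^2\le e^{C_1dk}$.*

The outer loop averages these estimates over blocks of rounds. Let $G=(1+\kappa)L_{f,0}$.

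---
**Algorithm 3: WF²OBO**

**Input:** $x=x_1$, parameters $N,k,r$, and integers $n'\le n$.

For each complete block of $n$ rounds:

1. Output $x$ in every round. Run Algorithm 2 at $x$ in the first $n'$ rounds.
2. Let $\bar h$ be the average of these estimates, projected onto the ball of radius $G$.
3. Set $x\leftarrow\Pi_{\mathcal X}(x-\gamma\bar h)$.

Output $x$ in any remaining rounds.

---

**Theorem 3.3.** *Let $T,B,d\ge1$ and $V\in[1,T]$. Under Assumptions 2.1–2.4 and $V_T\le V$, Algorithm 3 with the parameters of Appendix B.3 makes at most $B$ calls per round and satisfies*
$$
\mathbb E[\mathrm{BLReg}(T)]\le C\,\mathcal R .
$$

**Corollary 3.4.** *If $B\ge C\log^2(2T+H_{2,T})$, then Assumption 2.4 in Theorem 3.3 can be replaced by $\|y_1^*(x_1)\|\le D$.*

For $B=\lceil T^{2/3}\rceil$, the regret is $O(V+T^{4/9}V^{1/3})$. This is always $O(T^{2/3}+V)$, and it is $O(T^{4/9})$ for bounded $V$. By Corollary 3.4, the improvement over [1] does not require bounded inner solutions.

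**Corollary 3.5.** *In the setting of Theorem 3.3, suppose that only the total number of calls is limited, to $BT$. Then Algorithm 3 can attain expected regret $O(V+T^{2/3}(V/B)^{1/3})$.*

## 4 A Matching Lower Bound

### 4.1 Lower Bound for Randomized Algorithms

**Theorem 4.1.** *Let $T,B,d\ge1$ and $\mathcal X=\mathbb R$. For every randomized algorithm making at most $B$ calls per round, there are instances satisfying Assumptions 2.1–2.4 as follows.*

*(a) For each $V\in[1,T]$, some instance has $V_T\le V$ and $\mathbb E[\mathrm{BLReg}(T)]\ge c\,\mathcal R$.*

*(b) Some instance has $V_T=0$ and*
$$
\mathbb E[\mathrm{BLReg}(T)]\ge\frac{cT}{B}\min\Big\{1,\frac d{\min\{B,\log 2T\}}\Big\}.
$$

*(c) If $d\ge\log2T$, then for each $H>0$ some instance has $V_T=0$, $H_{2,T}\le H$ and $\mathbb E[\mathrm{BLReg}(T)]\ge c\min\{H,T/B\}$.*

In the construction, the hyperobjective encodes one hidden bit. Every round splits that bit into two fresh random shares. One share is stored in a small perturbation of $g_t$, and the other in the location of $y_t^*$. The information revealed about the bit is then the product of the information revealed about the two shares.

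### 4.2 Discussion on the Optimal Regret

Theorems 3.3 and 4.1 show that the minimax regret is $\Theta(\mathcal R)$. It is sublinear exactly when $V=o(T)$ and $B\to\infty$.

For fixed $B$ and $d$, and $T/V\to\infty$, the optimal regret per round is $\Theta(\min\{1/B,d/B^2\})$. At shorter horizons the dimension threshold is logarithmic. For example, $B=T^{1/4}$ and $V=1$ give regret $\Theta(T^{3/4}\min\{1,d/\log T\})$.

Part (c) shows that in high dimension a linear charge for $H_{2,T}$ is necessary until $H_{2,T}$ reaches $T/B$. Theorem 3.3 shows that the charge need not grow beyond that point.

## 5 Conclusion and Discussion

We have characterized, up to constant factors, the regret of stochastic first-order OBO under arbitrary bounded inner drift.

The result concerns rates. The constants in Algorithm 1 are large, the dependence on $\kappa$ and $\sigma$ is not optimized, and the tuning uses $T$ and $V$. The lower bound uses gradient-only feedback, a fresh sample for each call, and non-Gaussian noise. Known noise distributions or reusable samples may give different rates.

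## References

[1] T. Jia, C. Chen. Fully first-order algorithms for online non-convex bilevel optimization. arXiv:2602.11665.

[2] P. Nazari, B. Hou, D. A. Tarzanagh, L. Shen, G. Michailidis. Stochastic regret guarantees for online zeroth- and first-order bilevel optimization. NeurIPS 2025.

[3] D. A. Tarzanagh, P. Nazari, B. Hou, L. Shen, L. Balzano. Online bilevel optimization: Regret analysis of online alternating gradient methods. AISTATS 2024.

[4] S. Lin, D. Sow, K. Ji, Y. Liang, N. Shroff. Non-convex bilevel optimization with time-varying objective functions. NeurIPS 2023.

[5] J. Bohne, D. Rosenberg, G. Kazantsev, P. Polak. Online nonconvex bilevel optimization with Bregman divergences. arXiv:2409.10470.

[6] T. Jia, H. Wang, C. Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457.

[7] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML 2023.

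[8] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML 2024.

[9] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 2025.

[10] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[11] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[12] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[13] Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS 2023.

[14] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. Econometrica, 1948.

[15] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS 2017.

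[16] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML 2019.

[17] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[18] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.

[19] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS 2023.

[20] L. Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940.

[21] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.

[22] S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.

[23] H. Pashayan, J. Wallman, S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. Phys. Rev. Lett., 2015.

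## Appendix A: Preliminary Lemmas

We will use the fact that the unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$.

**Lemma A.1** (see [12, Lemmas 2.1–2.2]). *Under Assumptions 2.1 and 2.2, let $A_t=\nabla^2_{xy}g_t[\nabla^2_{yy}g_t]^{-1}$ and $\Upsilon_t=\nabla_xf_t-A_t\nabla_yf_t$. Then $\|A_t\|\le\kappa$, $\|\Upsilon_t\|\le G$, and $\nabla F_t(x)=\Upsilon_t(x,y_t^*(x))$. The maps $\Upsilon_t$, $y_t^*$ and $\nabla F_t$ are Lipschitz with constants $C$, $\kappa$ and $L_F\le C$, respectively.*

**Lemma A.2.** *Suppose that, conditionally on the start of its block, each estimate in Algorithm 3 has bias at most $\epsilon$ and variance at most $n'\epsilon^2$. Then*
$$
\mathbb E[\mathrm{BLReg}(T)]\le C\big(T\epsilon^2+n(1+V_T)\big).
$$

*Proof.* Consider a complete block $j$ with iterate $x^j$. Let $\bar F_j$ be the average of $F_t$ over its first $n'$ rounds. Put
$$
e_j=\bar h-\nabla\bar F_j(x^j),\qquad \widehat{\mathcal G}_j=\mathcal G(x^j,\bar h),\qquad \bar{\mathcal G}_j=\mathcal G(x^j,\nabla\bar F_j(x^j)).
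$$
The estimates are conditionally independent, and the projection cannot increase the error. Hence $\mathbb E\|e_j\|^2\le2\epsilon^2$.

Smoothness, the projection inequality $\langle\bar h,\widehat{\mathcal G}_j\rangle\ge\|\widehat{\mathcal G}_j\|^2$ and $\gamma L_F\le1/2$ give
$$
\bar F_j(x^{j+1})-\bar F_j(x^j)\le-\tfrac\gamma4\|\widehat{\mathcal G}_j\|^2+\tfrac\gamma2\|e_j\|^2.
$$
Comparing equal positions in consecutive blocks shows $\sum_j\sup|\bar F_{j+1}-\bar F_j|\le V_T$. Since $\|\bar{\mathcal G}_j-\widehat{\mathcal G}_j\|\le\|e_j\|$, summation yields
$$
\sum_j\mathbb E\|\bar{\mathcal G}_j\|^2\le\frac8\gamma(2M+V_T)+\frac{12T\epsilon^2}n.\tag{4}
$$

Let $V^j$ be the part of $V_T$ inside block $j$. For a round $t$ of this block, $E=F_t-\bar F_j$ is $2L_F$-smooth and $|E|\le V^j$ on $\mathcal X$. For $w\in\mathcal X$, a Taylor expansion from $x^j$ to the midpoint of $x^j$ and $w$ gives
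$$
|\langle\nabla E(x^j),w-x^j\rangle|\le4V^j+\tfrac{L_F}2\|w-x^j\|^2.
$$
Let $\mathcal G_t=\mathcal G(x^j,\nabla F_t(x^j))$. Apply the last inequality to $w=x^j-\gamma\mathcal G_t$ and to $w=x^j-\gamma\bar{\mathcal G}_j$. By firm nonexpansiveness of $\Pi_{\mathcal X}$,
$$
\|\mathcal G_t-\bar{\mathcal G}_j\|^2\le\langle\nabla E(x^j),\mathcal G_t-\bar{\mathcal G}_j\rangle\le\frac{8V^j}\gamma+\frac{\|\mathcal G_t\|^2+\|\bar{\mathcal G}_j\|^2}4 .
$$
Thus $\|\mathcal G_t\|^2\le5\|\bar{\mathcal G}_j\|^2+32V^j/\gamma$. Sum over $t$ and use Eq. (4). The remaining rounds add at most $nG^2$. ∎

## Appendix B: Proof of Section 3

We analyze the mean estimator, then the two phases of Algorithm 2, and finally choose the parameters.

### B.1 Proof of Lemma 3.1

Normalize $S=1$, so that $\delta\le1$.

**Step 1: the virtual law.** On the complex space $L^2(\mathrm{law}(\xi))$, define $Rh=2\mathbb Eh-h$ and $U_\omega h=R(\Gamma_\omega h)$. Both operators are unitary. Hence $a(\omega):=\mathbb E[U_\omega^m1]$ satisfies $|a(\omega)|\le1$.

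In one repetition of line 2, the factor $\pm3$ times $h(\text{next sample})$ has conditional mean $(Rh)(\text{current sample})$. Iterating this and using $\mathbb ERh=\mathbb Eh$ gives $\mathbb E[\hat a\mid\omega]=a(\omega)$.

Let $\varphi$ be the square root of the density of $\mathcal N(0,s^2I)$. Then $\|\varphi\|_1^2=(8\pi s^2)^{d/2}$, and $\varphi/\|\varphi\|_1$ is the density of $\mathcal N(0,2s^2I)$. Define the unitary transform
$$
\mathcal F\psi(z)=(m/\pi)^{d/2}\int\psi(\omega)e^{-2im\langle\omega,z\rangle}\,d\omega,
$$
and let $p=|\mathcal F(\varphi a)|^2$. Expanding the square shows $\mathbb E[W_0h(z)]=\int_{\mathcal K}hp$. So the virtual law is $p\mathbf 1_{\mathcal K}\,dz$ plus an atom of mass $1-\int_{\mathcal K}p$ at $0$. By Plancherel's theorem $\int p\le1$, so this is a probability measure for every law of $\xi$.

The volume bound gives $|W_0|\le9^m(8\sqrt e\,s\delta m/\sqrt d)^d$. Since $\delta m\le C\sqrt d$, the weight bound follows.

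**Step 2: a phase function.** Now assume that $\mu=\mathbb E\xi$ has norm at most $\delta$ and that $\mathbb E\|\xi\|^2\le1$. Write $X=X_\omega$ and $q=q(\omega)=(\mathbb E\langle\omega,\xi\rangle^2)^{1/2}$. We have
$$
|X|\le\min\{1/\delta,|\langle\omega,\xi\rangle|\},\qquad|X-\langle\omega,\xi\rangle|\le\delta\langle\omega,\xi\rangle^2,\qquad\nabla_\omega X=(1-\delta^2X^2)\xi .
$$
For $|\lambda|\le\delta/2$ we have $1+\lambda X\in[1/2,3/2]$. Define
$$
Y=\frac{X-\lambda}{1+\lambda X},\qquad h(\omega,\lambda)=\mathbb EY=\mathbb EX-\lambda\,\mathbb E\frac{1+X^2}{1+\lambda X}.
$$
By dominated convergence $h$ is $C^1$, with
$$
-\partial_\lambda h=\Lambda:=\mathbb E\frac{1+X^2}{(1+\lambda X)^2}\ge\frac49,\qquad \nabla_\omega h=(1+\lambda^2)\tilde\mu,\qquad \tilde\mu:=\mathbb E\frac{(1-\delta^2X^2)\,\xi}{(1+\lambda X)^2}.
$$
In particular $\|\nabla_\omega h\|\le5$.

Let $\lambda(\omega)$ be the zero of $h(\omega,\cdot)$ in $[-\delta/2,\delta/2]$. If there is none, take $\delta/2$ when $h>0$ and $-\delta/2$ when $h<0$. If $\lambda(\omega)<\lambda(\omega')$, then $h(\omega,\lambda(\omega))\le0\le h(\omega',\lambda(\omega'))$. This gives $\frac49(\lambda(\omega')-\lambda(\omega))\le5\|\omega-\omega'\|$. Hence $\Phi(\omega)=\arctan\lambda(\omega)$ is Lipschitz.

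Below, $\mathbb E_\omega$ and $\mathbb P_\omega$ refer to the density $\varphi^2$. We have $\mathbb E_\omega q^2\le s^2$ and $\mathbb E_\omega\langle\omega,\mu\rangle^2\le s^2\delta^2$. By Markov's inequality, the set
$$
\mathcal O=\{\omega:|\langle\omega,\mu\rangle|\le\delta/6,\ q^2<1/6\}
$$
satisfies $\mathbb P_\omega(\mathcal O^c)\le42s^2$. On $\mathcal O$ we have $|\mathbb EX|<\delta/3$. Since $(1+X^2)/(1+\lambda X)\ge2/3$, the zero exists there, and
$$
|\lambda|\le\tfrac32|\mathbb EX|<\delta/2,\qquad\|Y\|_{L^2}\le2(q+|\lambda|)\le5q .
$$

**Step 3: the amplitude is nearly a pure phase.** Direct calculation gives $\Gamma_\omega(1-iY)=e^{2i\Phi}(1+iY)$. On $\mathcal O$ we have $\mathbb EY=0$, and therefore
$$
U_\omega(1-iY)=e^{2i\Phi}(1-iY).
$$
Apply $U_\omega$ a total of $m$ times and take expectations. This gives $|a-e^{2im\Phi}|=|\mathbb EU_\omega^mY|\le5q$. Off $\mathcal O$ the difference is at most $2$. Hence
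$$
\|\varphi a-\varphi e^{2im\Phi}\|_2^2\le25s^2+168s^2\le(14s)^2.\tag{5}
$$

**Step 4: the gradient of the phase is nearly $\mu$.** On the open set where $|\lambda|<\delta/2$, the implicit function theorem gives $\nabla\Phi=\tilde\mu/\Lambda$. We have $|(1+\lambda X)^{-2}-1|\le6|\lambda X|\le3\delta|X|$ and $\delta^2X^2\le\delta|X|$. By Cauchy–Schwarz,
$$
\|\tilde\mu-\mu\|\le4\delta q,\qquad|\Lambda-1|\le3q+4q^2.
$$
Thus $|\Lambda^{-1}-1|\le\min\{\frac54,\frac94(3q+4q^2)\}\le16q$, and $\|\nabla\Phi-\mu\|\le9\delta q+16\delta q=25\delta q$.

The set where $|\lambda|=\delta/2$ lies in $\mathcal O^c$, and $\nabla\Phi=0$ almost everywhere on it. Therefore
$$
\mathbb E_\omega\|\nabla\Phi-\mu\|^2\le(625+42)s^2\delta^2.
$$

**Step 5: concentration.** The function $\psi=\varphi e^{2im(\Phi-\langle\omega,\mu\rangle)}$ belongs to the Sobolev space $H^1$, and $\|\nabla\varphi\|_2^2=d/(4s^2)$. By Plancherel's theorem and the choice of $m$,
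$$
\int\|z-\mu\|^2\,|\mathcal F(\varphi e^{2im\Phi})(z)|^2dz=\frac{\|\nabla\psi\|_2^2}{4m^2}=\frac d{16s^2m^2}+\mathbb E_\omega\|\nabla\Phi-\mu\|^2\le(26s\delta)^2 .
$$
So the unit vector $\mathcal F(\varphi e^{2im\Phi})$ has $L^2$ norm at most $26s/\eta$ outside the ball $\{\|z-\mu\|\le\eta\delta\}$. By Eq. (5), $\mathcal F(\varphi a)$ has $L^2$ norm at least $1-26s/\eta-14s\ge0.9$ on that ball. The ball lies in $\mathcal K$, so its virtual mass is at least $0.81$. ∎

### B.2 Proof of Lemma 3.2

Fix $t$ and $x$, drop them from the notation, and write $\theta=y_t^*(x)$. In both cases $\varepsilon,r\in[1/N,1)$, so $J,J'=O(\log N)$.

**Lemma B.1.** *Phase I makes $O(N)$ calls. Its total weight $W$ satisfies $|W|\le e^{Cdk}$, and $W=1$ if $k=1$. Its virtual law $\nu$ satisfies $\int\|y-\theta\|^2d\nu\le C\varepsilon^2$.*

*Proof.* We have $k_j/k\le\rho^{J-1-j}$ and $\rho^{-2j}=Nk_j^2/k$. In particular, Algorithm 1 is never used when $k=1$.

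If $k_j\le1$, one estimate costs $O(1+\rho^{-2j})=O(1+Nk_j/k)$ calls.

If $k_j>1$, then $N/(dk)\le b\le2N/(dk)$, so $S^2/\delta_j^2\le1+Cdk_j^2$ and $m=O(dk_j)$. One estimate then costs $2mb=O(Nk_j/k)$ calls and has weight at most $e^{Cdk_j}$ in absolute value.

Now $\sum_j(J-j)\rho^{J-1-j}=O(1)$ and $\sum_j(J-j)=O(N)$. The bounds on calls and weight follow.

For accuracy, we work under the virtual law, as Eq. (3) permits. Put $D_j=D\rho^j$. The invariant $\|y-\theta\|\le D_j$ holds at the start of the first stage. Suppose it holds at the start of stage $j$. Then $\|\nabla_yg(y)\|\le\delta_j$, so each estimate is $\eta\delta_j$-accurate with probability at least $3/4$. This follows from Chebyshev's inequality or Lemma 3.1.

By Hoeffding's inequality, a strict majority of the estimates is accurate except with probability $e^{-3(J-j)}\le\rho^{3(J-j)}$. In that case the selection rule succeeds. The selected $z$ is within $2\eta\delta_j$ of an accurate estimate, and so is $3\eta\delta_j$-accurate. The new distance to $\theta$ is at most
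$$
(1-1/\kappa)D_j+3\eta D_j=D_{j+1}.
$$

The step at any stage $l$ has length at most $2D_l$. If the first failure occurs at stage $j$, the final error is therefore at most $D_j+\sum_{l\ge j}2D_l\le5\kappa D_j$. Hence
$$
\int\|y-\theta\|^2d\nu\le D_J^2+25\kappa^2\sum_{j<J}D_j^2\rho^{3(J-j)}\le CD_J^2\le C\varepsilon^2.\qquad\blacksquare
$$

**Lemma B.2.** *For every fixed $y\in\mathbb R^d$, Phase II makes $O(N)$ calls, and the $x$-part $w^x$ of $w_{J'}$ satisfies $\|\mathbb Ew^x-\Upsilon(y)\|\le Cr$. In case (a), $\mathbb E\|w^x-\Upsilon(y)\|^2\le C(r^2+1/(r^2N))$. In case (b), $\mathbb E\|w^x\|^2\le e^{Cdk}$.*

*Proof.* The number of calls is $N+2\sum_jn_j=O(N+J')=O(N)$. For $j<J'$ we have $r_j\le\sqrt r$ and $r_j^2n_j\ge r^2N\rho^{-j/2}$. Also $\rho^{J'}\le r$.

Let $\mathsf H$ be the $(d_1+d)\times d$ Jacobian of $\nabla g$ with respect to $y$. It is $2L_{g,2}$-Lipschitz. Put $Q=[I,-A]$, evaluated at $y$. Then $Q\mathsf H=0$, $Q\nabla f=\Upsilon$ and $w^x=Qw_{J'}+Av_{J'}$. Thus
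$$
w^x-\Upsilon=Q(w_0-\nabla f)-\frac1L\sum_{j<J'}Q(\widehat H_j-\mathsf Hv_j)+Av_{J'}.\tag{6}
$$

*Case (a).* Given $v_j$, the mean of $\widehat H_j$ is within $L_{g,2}r_j\|v_j\|$ of $\mathsf Hv_j$, and its variance is at most $2\sigma^2\|v_j\|^2/(r^2N)$. The $y$-part of that mean equals $\bar Hv_j$, where $\bar H$ averages $\nabla^2_{yy}g$ along a segment. Since $\mu_gI\preceq\bar H\preceq LI$,
$$
\mathbb E\|v_{j+1}\|^2\le\Big((1-1/\kappa)^2+\frac{2\sigma^2}{L^2C_0}\Big)\mathbb E\|v_j\|^2\le\rho^2\,\mathbb E\|v_j\|^2
$$
for large enough $C_0$. Hence $\|v_j\|_{L^2}\le C\rho^j$. The $j$th summand of Eq. (6) has mean of norm at most $Cr\rho^{j/2}$. Its $L^2$ norm is at most $C(r\rho^{j/2}+\rho^j/(r\sqrt N))$. Summation proves both claims.

*Case (b).* Here $\mathbb E[\widehat H_j\mid v_j]=\mathsf H_jv_j$ for a deterministic matrix $\mathsf H_j$. Each column of $\mathsf H_j-\mathsf H$ has norm at most $L_{g,2}r_j/\sqrt d$, so $\|\mathsf H_j-\mathsf H\|\le L_{g,2}r_j$.

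Choose $r_0$ with $L_{g,2}\sqrt{r_0}\le\mu_g/2$. Then $\|\mathbb Ev_{j+1}\|\le\rho\|\mathbb Ev_j\|$. Taking expectations in Eq. (6) bounds the bias by $C\sum_jr_j\rho^j+C\rho^{J'}\le Cr$.

One copy in $\widehat H_j$ has conditional second moment at most $(dL^2+2\sigma^2d^2/r_j^2)\|v_j\|^2$. With $\tau_j=Cd^2k\rho^{j/2}$, it follows that
$$
\mathbb E\|v_{j+1}\|^2\le\rho^2(1+\tau_j)\,\mathbb E\|v_j\|^2,\qquad\mathbb E\|\widehat H_j\|^2\le C(1+\tau_j)\,\mathbb E\|v_j\|^2 .
$$
Since $\log(1+\tau)\le\sqrt\tau$, we have $\prod_j(1+\tau_j)\le e^{Cd\sqrt k}$. So $\|\widehat H_j\|_{L^2}\le\rho^je^{Cdk}$, and summation completes the proof. ∎

*Proof of Lemma 3.2.* Phase II uses fresh randomness, so $\mathbb Eh_t=\int\mathbb E[w^x\mid y]\,\nu(dy)$. Because $\nu$ is a probability measure, Lemmas A.1, B.1 and B.2 bound the bias by $C(r+\varepsilon)\le Cr$.

In case (a), $W=1$, and the same lemmas give $\mathbb E\|h_t-\nabla F_t(x)\|^2\le C(r^2+1/(r^2N))$. In case (b), multiply the conditional second-moment bound of Lemma B.2 by the bound on $W^2$. ∎

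### B.3 Proof of Theorem 3.3

Set $N=\lfloor B/C_1\rfloor$. If $N<C_0/r_0^2$, then $B$ is bounded by a constant and $\mathcal R\ge T/B^2\ge cT$. Take $n>T$, so that no calls are made and the regret is at most $G^2T$.

Otherwise $N\ge B/(2C_1)$. Put $\ell=\ell_*/(2C_1)\le N$.

**Case $\ell\le d$.** Choose
$$
k=1,\qquad r^2=\max\Big\{\frac{C_0}N,\ r_0^2\Big(\frac V{TB}\Big)^{1/3}\Big\},\qquad n=n'=\Big\lceil\frac1{r^4N}\Big\rceil .
$$
By Lemma 3.2(a), Lemma A.2 applies with $\epsilon=Cr$. The regret is
$$
O\Big(Tr^2+V+\frac V{r^4B}\Big)=O\Big(V+T\Big(\frac V{TB}\Big)^{1/3}+\frac TB\Big).
$$
This is $O(\mathcal R)$, because $d/\ell_*\ge1/(2C_1)$.

**Case $\ell>d$.** Choose
$$
k=\ell/d,\qquad r^2=\frac d{N\ell},\qquad n=n'=\lceil e^{C_1\ell}/r^2\rceil .
$$
Lemmas 3.2(b) and A.2 give regret $O(Tr^2+nV)$. Here $\ell_*>2$, so $u>1$. Also $r^{-2}\le B\ell$ and $e^{C_1\ell}\le\sqrt{e+u}$. Therefore
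$$
\frac{nV}{Tr^2}\le\frac{2\ell^2e^{C_1\ell}}u\le\frac{2\sqrt{e+u}\,\log^2(e+u)}u=O(1).
$$
The regret is $O(Tr^2)=O(Td/(B\ell_*))=O(\mathcal R)$. ∎

*Proof of Corollary 3.4.* Every outer step has length at most $\gamma G$. By Lemma A.1 and Cauchy–Schwarz,
$$
\|y_t^*(x_t)\|\le D+\sqrt{TH_{2,T}}+\kappa\gamma GT .
$$
Under the condition on $B$, this is at most $D\rho^{-\sqrt N}$, which is all that Lemma 3.2 requires. ∎

*Proof of Corollary 3.5.* If $u\le1$, the middle term of $\mathcal R$ is at least $T/B$, and Theorem 3.3 suffices. Otherwise choose
$$
k=1,\quad r^2=r_0^2\Big(\frac V{TB}\Big)^{1/3}\le\frac1B,\quad N=\Big\lceil\frac{C_0}{r^2}\Big\rceil,\quad n'=\Big\lceil\frac1{r^2}\Big\rceil,\quad n=\Big\lceil\frac{C_1Nn'}B\Big\rceil\ge n' .
$$
Each complete block uses at most $Bn$ calls. Lemmas 3.2(a) and A.2 give regret $O(Tr^2+V/(Br^4))$, as claimed. ∎

## Appendix C: Proof of Section 4

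Lemma C.1 converts two hard-to-distinguish populations of inner solutions into a regret bound. Lemma C.2 constructs such populations. Fix a sufficiently small constant $\alpha\in(0,1/4]$.

For $0<\varepsilon\le\alpha$, an *$(\varepsilon,\tau)$-hiding scheme* consists of:

- a finite set $\mathcal S=\mathcal S_0\sqcup\mathcal S_1$ in the ball of radius $\alpha$ in $\mathbb R^d$, with pairwise distances at least $\varepsilon$;
- priors $\pi_0$ on $\mathcal S_0$ and $\pi_1$ on $\mathcal S_1$;
- for each $\theta\in\mathcal S$, a random vector $\hat\theta$ with mean $\theta$ and $\mathbb E\|\hat\theta-\theta\|^2\le\alpha^2$.

Let $\mathsf M_j$ be the law of $B$ conditionally independent copies of $\hat\theta$ when $\theta\sim\pi_j$. We require $\mathrm{TV}(\mathsf M_0,\mathsf M_1)\le\tau$.

**Lemma C.1.** *Given such a scheme, let $n=1+\lfloor1/(2B\varepsilon^4\tau)\rfloor$, with $n=\infty$ if $\tau=0$. For every algorithm and every $V>0$, some instance has $V_T\le V$ and expected regret at least $c\min\{T\varepsilon^2,nV\}$. If $n\ge T$, some instance has $V_T=0$, $H_{2,T}\le T\,\mathrm{diam}(\mathcal S)^2$, and expected regret at least $cT\varepsilon^2$.*

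*Proof.* **The functions.** Let $\psi_0=\sin$ and $\psi_1=\cos$. Fix a smooth $\chi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/5,\infty)$. For $a\in\{0,1\}$, define
$$
P_a(x,y)=\alpha\varepsilon^2\sum_{j\in\{0,1\}}\sum_{\vartheta\in\mathcal S_j}\langle e_1,y-\vartheta\rangle\,\chi\Big(\frac{\|y-\vartheta\|^2}{\varepsilon^2}\Big)\,\psi_{a\oplus j}\Big(\frac x\varepsilon\Big).
$$
The summands have disjoint supports. Each is $\alpha\varepsilon^3$ times a function of $(x,y-\vartheta)/\varepsilon$ whose first three derivatives have dimension-free operator norms. Hence $\|\nabla^lP_a\|\le C\alpha\varepsilon^{3-l}$ for $l=1,2,3$, with $C$ absolute.

With $\bar\mu=(\mu_g+L)/2$ and $\theta\in\mathcal S$, set
$$
f(x,y)=L_{f,0}\langle e_1,y-\theta\rangle,\qquad g(x,y)=\bar\mu\big(\tfrac12\|y-\theta\|^2-P_a(x,y)\big).
$$
For small $\alpha$, Assumption 2.2 holds. The function $P_a$ is affine in $y$ on $\|y-\theta\|\le\varepsilon/4$. Solving $\nabla_yg=0$ there gives, for $\theta\in\mathcal S_j$,
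$$
y^*(x)=\theta+\alpha\varepsilon^2\psi_{a\oplus j}(x/\varepsilon)\,e_1,\qquad F(x)=L_{f,0}\,\alpha\varepsilon^2\psi_{a\oplus j}(x/\varepsilon).\tag{7}
$$
So Assumptions 2.1 and 2.4 also hold for small $\alpha$.

**The oracle.** The gradient of $f$ is a known constant and is returned exactly. For $g$, each call independently draws $\hat\theta$ and $\hat a\sim\mathcal N(a,\varepsilon^{-4})$, and returns
$$
\bar\mu\big[(0,y-\hat\theta)-\nabla P_0(x,y)-\hat a\,\big(\nabla P_1(x,y)-\nabla P_0(x,y)\big)\big].
$$
This is unbiased, with variance at most $C\bar\mu^2\alpha^2\le\sigma^2$. Once the learner has chosen $x_t$, we reveal all $B$ pairs $(\hat a,\hat\theta)$ of the round. These determine the answers to any adaptive queries.

**Information in one round.** Given a hidden bit $b$, draw $a$ uniformly and then $\theta\sim\pi_{a\oplus b}$. By Eq. (7), $F$ depends only on $b$.

Let $\mathsf N_a=\mathcal N(a,\varepsilon^{-4})^{\otimes B}$. The revealed data have law $\mathsf Q_b=\frac12\sum_a\mathsf N_a\otimes\mathsf M_{a\oplus b}$, so
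$$
\mathsf Q_0\pm\mathsf Q_1=\tfrac12(\mathsf N_0\pm\mathsf N_1)\otimes(\mathsf M_0\pm\mathsf M_1).\tag{8}
$$
For two densities $p,p'$, define
$$
\Delta=\int\frac{(p-p')^2}{2(p+p')},\qquad\mathrm{Hel}^2=\int\big(\sqrt p-\sqrt{p'}\big)^2.
$$
Then $\Delta\le\mathrm{Hel}^2\le2\Delta$ and $\Delta\le\mathrm{TV}\le\mathrm{Hel}$. By Eq. (8), $\Delta$ factorizes. Moreover $\mathrm{Hel}^2(\mathsf N_0,\mathsf N_1)=2(1-e^{-B\varepsilon^4/8})\le B\varepsilon^4/4$. Hence
$$
\mathrm{Hel}^2(\mathsf Q_0,\mathsf Q_1)\le2\,\Delta(\mathsf N_0,\mathsf N_1)\,\Delta(\mathsf M_0,\mathsf M_1)\le B\varepsilon^4\tau/2 .
$$
Since $\mathrm{Hel}^2$ is subadditive over products, the laws of the data from fewer than $n$ rounds have total variation distance at most $1/2$.

**The sequence.** Use $\lceil V/\varepsilon^2\rceil$ consecutive epochs of length $n$, truncated at time $T$. Give each epoch an independent uniform bit $b$, and keep the last bit in any remaining rounds. Draw $(a,\theta)$ afresh in every round. Each change of bit contributes at most $2L_{f,0}\alpha\varepsilon^2\le\varepsilon^2$ to $V_T$. So $V_T\le V$ for every realization.

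Within an epoch, $x_t$ depends on the current bit only through fewer than $n$ rounds of data. Its laws under $b=0$ and $b=1$ therefore overlap in mass at least $1/2$. Since $(\psi_0')^2+(\psi_1')^2=1$,
$$
\mathbb E|F_t'(x_t)|^2\ge(L_{f,0}\alpha\varepsilon)^2/4 .
$$
The epochs cover at least $\min\{T,nV/\varepsilon^2\}$ rounds. Summing gives the bound on average over sequences, so some fixed sequence attains it. If $n\ge T$, there is only one epoch, and Eq. (7) gives the claims about $V_T$ and $H_{2,T}$. ∎

**Lemma C.2.** *Let $\ell\in[B]$ and $d'=\min\{d,\ell\}$. There is a hiding scheme with*
$$
\varepsilon=\frac\alpha{23}\sqrt{\frac{d'}{B\ell}},\qquad\tau=e^{-\ell},\qquad\mathrm{diam}(\mathcal S)^2\le\frac{4\alpha^2\ell}{Bd'} .
$$
*If $\ell=B$, one may take $\tau=0$.*

*Proof.* Let $p=\ell/B$ and $\beta=\alpha\sqrt p$. We work in the cube $[-\beta/d',\beta/d']^{d'}\subset\mathbb R^d$, which lies in the ball of radius $\alpha$ and has the stated diameter. For $\theta$ in the cube, set
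$$
\mathbb P(\hat\theta=0)=1-p,\qquad\mathbb P\Big(\hat\theta=\pm\frac\beta pe_l\Big)=\frac p{2d'}\Big(1\pm\frac{d'\theta_l}\beta\Big),\quad l\in[d'].
$$
Then $\mathbb E\hat\theta=\theta$ and $\mathbb E\|\hat\theta\|^2=\alpha^2$.

Take a maximal $\varepsilon$-separated subset of the cube. Balls of radius $\varepsilon$ around its points cover the cube, so its size is at least
$$
\Big(\frac{2\beta}{\varepsilon\sqrt{2\pi ed'}}\Big)^{d'}=\Big(\frac{46\,\ell}{\sqrt{2\pi e}\,d'}\Big)^{d'}>\Big(\frac{4e\ell}{d'}\Big)^{d'}\ge\binom{3\ell+d'}{d'} .
$$
The last number is the dimension of the space of polynomials of degree at most $3\ell$ in $d'$ variables. Hence some nonzero signed measure on the subset annihilates all these polynomials. Its positive and negative parts have equal mass. Normalizing them gives priors $\pi_0,\pi_1$ with disjoint supports $\mathcal S_0,\mathcal S_1$ and equal moments up to degree $3\ell$.

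Consider a sequence of $B$ outcomes with at most $3\ell$ nonzero entries. Its probability is a polynomial in $\theta$ of degree at most $3\ell$, so $\mathsf M_0$ and $\mathsf M_1$ agree on it. The number of nonzero entries is $\mathrm{Bin}(B,p)$ under both laws. Therefore
$$
\mathrm{TV}(\mathsf M_0,\mathsf M_1)\le\mathbb P\big(\mathrm{Bin}(B,p)>3\ell\big)\le e^{-3\ell+(e-1)\ell}\le e^{-\ell}.
$$
If $\ell=B$, the binomial probability is zero. ∎

*Proof of Theorem 4.1.* **(a)** The sets $\mathcal S_0=\{0\}$ and $\mathcal S_1=\{\varepsilon e_1\}$, with $\hat\theta=\theta$, form an $(\varepsilon,1)$-hiding scheme.

Taking $\varepsilon=\alpha$ in Lemma C.1 and using $n\ge1$ gives regret $\Omega(V)$. Taking $\varepsilon=\alpha(V/(TB))^{1/6}$ and using $n\ge1/(2B\varepsilon^4)$ gives $\Omega(T(V/(TB))^{1/3})$.

For the last term, apply Lemma C.2 with $\ell=\min\{B,\lceil\log(e+u)\rceil\}\le2\ell_*$. Then $\tau\le1/u$ and $B\varepsilon^2\le1$, so
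$$
nV\ge\frac{Vu}{2B\varepsilon^4}=\frac T{2B^3\varepsilon^4}\ge\frac{T\varepsilon^2}2 .
$$
Lemma C.1 gives regret $\Omega(T\varepsilon^2)=\Omega\big(\frac TB\min\{1,d/\ell_*\}\big)$. The largest of the three bounds is $\Omega(\mathcal R)$.

**(b)** Apply Lemma C.2 with $\ell=\min\{B,\lceil\log2T\rceil\}$. Then $\tau\le1/(2T)$ and $B\varepsilon^4\le1$, so $n\ge T$. The second part of Lemma C.1 gives the claim.

**(c)** The algorithm also respects the larger cap $B'=\max\{B,\lceil T/H\rceil\}$. Use the construction of part (b) with $B'$ in place of $B$. Since $d\ge\log2T$, we have $d'=\ell$. Hence $H_{2,T}\le4\alpha^2T/B'\le H$, and the regret is $\Omega(T/B')=\Omega(\min\{H,T/B\})$. ∎
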